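\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\rmfamily}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The price of regret-optimal bandits in Monte Carlo planning with continuous actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of regret-optimal bandits in MC planning}
\institute{}
\maketitle

\begin{abstract}
This paper asks how well Monte Carlo tree search can plan when every node runs a bandit policy with the regret rate of limited depth hierarchical optimistic optimization (LD-HOO). We consider depth-$D$ problems with deterministic transitions, actions in $[0,1]^P$, and Lipschitz action values of near-optimality dimension $d>0$. Each node sees only its own actions and returns. Its policy must have an anytime, high-probability regret bound of order $t^{(d+1)/(d+2)}$ that tolerates a limited downward drift of the rewards, as we show LD-HOO does. Without this requirement, the number of simulations needed for error $\eps$ is a power of $1/\eps$ with exponent $Dd+2$. With it, we prove that the best exponent is exactly $(Dd+1)(d+2)/(d+1)$ when $P=d$, and that it tends to
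\[
d(d+1)\Big(\frac{d+2}{d+1}\Big)^{D}-(d-1)(d+2)
\]
as $P\to\infty$. For deterministic policies, the exponent grows exponentially with $D$ in every dimension $P$.
\end{abstract}

\section{Introduction}

Many successful planners, from UCT \cite{kocsis} to AlphaGo Zero \cite{silver}, share a simple design. Each node of a search tree is handed to a multi-armed bandit policy, which treats the returns of the simulations through that node as its rewards. This form of Monte Carlo tree search (MCTS) extends to continuous actions once a suitable bandit policy is available. For example, HOOT \cite{mansley} uses hierarchical optimistic optimization (HOO) \cite{hoo}.

Quinteiro, Melo and Santos \cite{ldhoo} proposed LD-HOO, a cheaper variant of HOO, together with the planner LD-HOOT. They favor LD-HOO over the alternatives because it is anytime and keeps HOO's regret rate, $t^{(d+1)/(d+2)}$ in near-optimality dimension $d$. They leave the analysis of the planner open, and suggest building it on their regret bound. We determine how far such a program can go, allowing LD-HOO to be replaced by \emph{any} policy that shares its regret guarantee, in a sense made precise below.

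Several works indicate that low regret can harm planning. Coquelin and Munos \cite{coquelin} and Orseau and Munos \cite{orseau} show that UCT and some of its polynomial variants are very slow on a finite chain with a decoy at every level. Their bounds concern specific index rules. Hou \cite{hou} gives a lower bound for a class of time-homogeneous policies on adversarial finite trees. On the positive side, polynomial exploration bonuses have been used to obtain polynomial convergence rates \cite{shah,auger,mao,dam}. With continuous actions the stated rates deteriorate with the depth, and these works do not show that they must. For a single bandit, a small cumulative regret limits both pure exploration \cite{pure} and adaptation to rougher functions \cite{locatelli,hadiji}. We are not aware of an earlier lower bound on the planning rate that covers all policies with a given regret rate, or of a matching planner.

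This paper contributes both, for problems with deterministic transitions and Lipschitz action values. To illustrate, take $d=1$ and depth $D$, and write the number of simulations needed for error $\eps$ as $\eps^{-p}$. Unconstrained policies reach $p=D+2$. If every node must keep LD-HOO's guarantee, then:
\begin{itemize}
\item with one-dimensional actions, the best exponent is exactly $\frac32(D+1)$;
\item for deterministic policies and $D\ge2$, it lies between $2(3/2)^{D-2}$ and $2(3/2)^D$, whatever the action dimension;
\item as the action dimension grows, with $d$ and $D$ fixed, the best exponent tends to $2(3/2)^D$ even for randomized policies.
\end{itemize}
The last statement is our main result. LD-HOO's regret exponent depends on the near-optimality dimension and not on the action dimension. Any planning exponent with the same property, for a planner made of such policies, must be exponential in the depth. We prove these results for all $d>0$, and also for every weaker regret rate $t^\alpha$.

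\section{Background}

We first fix the bandit guarantee and the class of planners under study. Throughout, $\X=[0,1]^P$ carries the supremum norm, $\B(z,w)$ is the closed ball of radius $w$ around $z$, and $0<d\le P$. Asymptotic notation refers to the number of simulations $n\to\infty$, with all other parameters fixed. The symbol $\tO$ hides powers of $\log n$.

\subsection{The continuous-action bandit problem}

Fix $C\ge7^P$, and write $f^*=\max f$. Let $\F$ be the class of $1$-Lipschitz functions $f:\X\to[0,1]$ such that, for every $r\in(0,1]$, the set $\{f\ge f^*-r\}$ can be covered by at most $Cr^{-d}$ cubes of side $r$. These functions have near-optimality dimension at most $d$. If $d=P$, the covering condition always holds.

In round $t$, a policy selects $X_t\in\X$ and observes $Y_t\in[0,1]$. Returns inside a search tree are not stationary: they fall short of the action values while the nodes below are learning. We therefore say that an environment \emph{drifts below $f$} if, for some maximizer $x^*$ of $f$ and all $t$,
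\begin{equation}\label{eq:drift}
f^*-\|X_t-x^*\|\ \le\ \EE[Y_t\mid\text{past},X_t]\ \le\ f(X_t).
\end{equation}
Stationary rewards with mean $f$ are a special case. The pseudo-regret is $R_t=\sum_{u\le t}(f^*-f(X_u))$.

\begin{definition}[Regret exponent]\label{def:regret}
A policy, which may be randomized and may depend on $n$, has \emph{regret exponent $\alpha$} if there is $1\le A=n^{o(1)}$ such that
\[
\PP[R_t>At^\alpha]\le 1/t
\]
for every $t\le n$, every $f\in\F$ and every environment that drifts below $f$.
\end{definition}

We set $\alpha_d=(d+1)/(d+2)$ and always take $\alpha\in[\alpha_d,1]$. The value $\alpha=1$ imposes no constraint. Definition~\ref{def:regret} asks for more than the bound stated in \cite{ldhoo}, which is in expectation and for stationary rewards. However, the analysis of \cite{hoo,ldhoo} extends to it.

\begin{proposition}\label{prop:ldhoo}
Run LD-HOO on the partition that halves the coordinates cyclically, with $\nu_1=2$ and $\rho=2^{-1/P}$. Suppose that the depth limit satisfies $\hat H=O(\log n)$ and $\rho^{\hat H}=O((n/\log n)^{-1/(d+2)})$, as in \cite[Corollary~1]{ldhoo}. Then LD-HOO has regret exponent $\alpha_d$.
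\end{proposition}

The appendix contains the proofs of this proposition and of the three lemmas below.

\subsection{Planning problems}

We consider undiscounted problems with lookahead $D$ and deterministic transitions. At a state with $k$ steps to go, an action yields a nonnegative reward, drawn independently of the past. It then either ends the episode (always, if $k=1$) or leads to a state with $k-1$ steps to go. The total reward of an episode is at most $1$. We write $Q(s,x)$ for the optimal value of action $x$ at state $s$, and $V(s)=\max_xQ(s,x)$.

\begin{assumption}\label{ass:Q}
For every state $s$, the function $Q(s,\cdot)$ belongs to $\F$.
\end{assumption}

A \emph{planner} consists of policies $\pi_1,\dots,\pi_D$ and a recommendation rule. The nodes of its search tree are the sequences of actions from the initial state $s_0$. A node with $k$ steps to go runs an independent copy of $\pi_k$. This copy plays one round per visit, receives as reward the total reward from that node onward, and observes nothing else. After $n$ simulated episodes, the recommendation rule selects an action $\hat x$, possibly at random, using the complete record of all episodes. The \emph{error} is $\EE[V(s_0)-Q(s_0,\hat x)]$.

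\begin{definition}[Planning exponent]
The \emph{planning exponent} $p^*$ is the infimum of those $p>0$ for which some planner, all of whose policies have regret exponent $\alpha$, has error $O(n^{-1/p})$ uniformly under Assumption~\ref{ass:Q}. We write $p^*_{\det}$ when the policies must be deterministic.
\end{definition}

Note that a good regret exponent does not by itself make a planner consistent. Let $P=d=1$ and $D=2$, and let the actions $(x,y)$ earn a final Bernoulli reward of mean $\frac12+\frac12h(x)(y-\frac12)$, where $h(x)$ is either $x$ or $1-x$. Suppose that LD-HOO samples uniformly within the selected cell, which \cite{ldhoo} permits. Then no root action is repeated, each $y$ is uniform, and the root sees fair coin flips in both problems. Since $Q(s_0,x)=\frac12+h(x)/4$, a recommendation based on the root's statistics has error at least $1/8$ in one of them, for every $n$.

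\section{Lower Bounds for Regret-Constrained Planning}

Our bounds are expressed through the function
\[
\psi(q)=\max\{q,\ (q-1)/\alpha\}
\]
and the two sequences
\[
p_0=2,\quad p_k=\psi(p_{k-1}+d),\qquad\qquad
\bar p_0=0,\quad \bar p_k=\psi(\bar p_{k-1}+d).
\]
To interpret $\psi$, suppose that a node must spend $\eps^{-q}$ rounds on actions that look $\eps$-suboptimal. This costs regret $\eps^{1-q}$, which it can afford only after $\eps^{-(q-1)/\alpha}$ rounds. In other coordinates, this is Hadiji's cost of adaptation for a single bandit \cite{hadiji}. The question is whether a search tree pays this cost once or at every level.

The main obstacle to showing that it pays at every level is that a node can restart a child by perturbing its action slightly. A randomized child that succeeds early with modest probability can then be retried until it does. We counter this by placing at each level a sequence of nested targets, each too small to be guessed without finding the previous one.

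\subsection{A family of hard problems}

Fix an integer $m\ge0$ and a small $\delta>0$. Each level $k\in\{1,\dots,D\}$ has scales $\delta\ge r_{k,0}>\dots>r_{k,m}>0$, with $2r_{k,0}\le r_{k-1,m}$ for $k\ge2$. All objects below depend on the level, which we omit when it is clear.

Let $w_j=r_j^{1-d/P}/8$, and require $w_{j+1}\le r_j$ for $j<m$. Let $z_0$ be the center of $\X$, and choose points $z_{j+1}\in\B(z_j,w_j/2)$ for $0\le j\le m$. Define
\[
U_j=\B(z_j,w_j),\qquad W_{j+1}=\B(z_{j+1},2r_j),\qquad 0\le j\le m.
\]
For small $\delta$ we have $4r_j\le w_j$, so $U_0\supset W_1\supset U_1\supset\dots\supset U_m\supset W_{m+1}$. If $z_{j+1}$ is uniform in $\B(z_j,w_j/2)$, then every fixed $x$ satisfies
\begin{equation}\label{eq:volume}
\PP[x\in W_{j+1}]\le(4r_j/w_j)^P\le32^P\delta^d.
\end{equation}
For $0\le j\le m$ and $0<a\le r_m$, define the profiles
\begin{align*}
g_j(x)&=\max\Big\{-\tfrac14,\ -\|x\|,\ \max_{i\le j}\big(-r_i-\dist(x,U_i)\big)\Big\},\\
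g^a(x)&=\max\big\{g_m(x),\ a-\|x-z_{m+1}\|\big\},
\end{align*}
and put $g^0=g_m$. The action $0$ is a decoy, in the spirit of \cite{coquelin}. The plateaus $U_j$ approach its value from below, and only the peak of $g^a$ exceeds it.

Let $v_D=1/2$ and $v_{k-1}=v_k-r_{k,0}$. For each profile $g$ of level $k$, we define a problem $M_k(g)$ with $k$ steps to go.
\begin{itemize}
\item If $k=1$ or $x\notin U_0$, action $x$ ends the episode with a Bernoulli reward of mean $v_k+g(x)$.
\item Otherwise, $x$ pays $0$ and leads to $M_{k-1}(g^a)$, where $g^a$ is the profile of level $k-1$ with $a=g(x)+r_{k,0}$.
\end{itemize}
Thus, the variation of $g$ inside $U_0$ is revealed only when a child finds its own innermost target.

\begin{lemma}\label{lem:family}
Let $\delta$ be small enough, and let $\pi_1,\dots,\pi_D$ have regret exponent $\alpha$.
\begin{enumerate}
\item[(i)] $g_{j+1}=g_j$ outside $W_{j+1}$ for $j<m$, and $g^a=g^0$ outside $W_{m+1}$.
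\item[(ii)] $M_k(g)$ is well defined, has root action values $v_k+g$, and satisfies Assumption~\ref{ass:Q}. Its Bernoulli means lie in $[1/5,3/5]$.
\item[(iii)] In $M_k(g^0)$, for each $t\le n$, with probability at least $1-1/t$ at most $At^\alpha/r_{k,m}$ of the first $t$ root actions lie in $U_0$.
\item[(iv)] Let $r=r_{D,m}$. If the records of $n$ episodes in $M_D(g^0)$ and $M_D(g^r)$ are within total variation distance $1/2$, the error is at least $r/4$ in one of them.
\end{enumerate}
The same holds if the Bernoulli rewards are replaced by their means.
\end{lemma}

We also use two standard facts. Suppose that two of these problems have means that differ by $O(\delta)$, and only on a set $S$ of action sequences. By the chain rule, the divergence $\KL(\PP\|\PP')$ between their records, up to a bounded stopping time, is $O(\delta^2)$ times the expected number of episodes in $S$ under $\PP$. Moreover, every event $E$ satisfies
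\begin{equation}\label{eq:hellinger}
\PP'[E]\le2\,\PP[E]+2\KL(\PP\|\PP'),
\end{equation}
because $(\sqrt{\PP'[E]}-\sqrt{\PP[E]})^2$ is at most the squared Hellinger distance, which is at most the divergence \cite[Section~2.4]{tsybakov}.

\subsection{Analysis for large action dimension}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix $d>0$, $D\ge1$ and $\alpha\in[\alpha_d,1]$. For every $\zeta>0$ there is $P_0$ such that $p^*\ge p_D-\zeta$ whenever $P\ge P_0$.
\end{theorem}

\begin{proof}
There are four steps. The first fixes the parameters and an inductive claim. The second measures the effect of adding one plateau. The third positions the plateaus so that they cannot all be found with few plays in $U_0$. The fourth uses the regret bound to limit those plays.

\paragraph{First step.}
Fix $0<\eta<\min\{1,d/4\}$, and let
\[
\sigma_0=2,\qquad \sigma_k=\psi(\sigma_{k-1}+d-4\eta).
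\]
Then $\sigma_{k-1}<\sigma_k\le p_k$, and $\sigma_D\to p_D$ as $\eta\to0$. Set
\begin{gather*}
m=\lceil p_D/\eta\rceil,\qquad \kappa=\frac{\eta}{D(m+1)},\qquad P_0=\frac{p_D+2d}{\kappa},\\
\delta=n^{-1/\sigma_D},\qquad N_k=\lfloor\delta^{-\sigma_k}\rfloor,\qquad
r_{k,j}=\delta^{1+\kappa((k-1)(m+1)+j)}.
\end{gather*}
Let $P\ge P_0$ and let $n$ be large. All scales lie in $[\delta^{1+\eta},\delta]$, and $2r_{k,0}\le r_{k-1,m}$. Since $r_{j+1}\ge\delta^2$, we also have
\begin{equation}\label{eq:tiny}
(w_{j+1}/r_j)^P\le\delta^{\kappa P-2d}\le\delta^{p_D},
\end{equation}
so the scales meet all requirements. We choose the points $z_{k,j}$ by induction on $k$ so that the following holds.
\begin{quote}
$(\mathrm H_k)$\quad For every $a\in[0,r_{k,m}]$, the root of $M_k(g^a)$ plays in $U_{k,m}$ during its first $N_k$ rounds with probability at most $3\delta^{\sigma_k}$.
\end{quote}
By Lemma~\ref{lem:family}(i), the problems $M_k(g^a)$ agree on all first actions outside $U_{k,m}$. It therefore suffices to treat $a=0$.

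\paragraph{Second step.}
Fix $k$. If $k\ge2$, assume that the lower levels are fixed and that $(\mathrm H_{k-1})$ holds. Let
\[
L=\lceil\delta^{-(\sigma_{k-1}+d-2\eta)}\rceil,
\]
and let $\tau$ be the earlier of round $N_k$ and the round of the root's $L$th play in $U_0$. Write $T(S)$ for the number of root actions in $S$ up to and including round $\tau$. Let $\PP_j$ and $\EE_j$ refer to $M_k(g_j)$, and put
\[
\theta_j=\PP_j[T(U_j)\ge1].
\]
We claim that, for $j<m$ and every choice of $z_{j+1}$,
\begin{equation}\label{eq:stage}
\theta_{j+1}\le2\,\EE_j[T(U_{j+1})]+O(\delta^{\sigma_{k-1}})\,\EE_j[T(W_{j+1})].
\end{equation}
If $k=1$, the means of $M_1(g_j)$ and $M_1(g_{j+1})$ differ only on $W_{j+1}$, and by at most $\delta$. Since $\sigma_0=2$, the claim follows from \eqref{eq:hellinger}.

If $k\ge2$, run the planner on $M_k(g_j)$ and $M_k(g_{j+1})$ with the same randomness. The problems differ only in the children reached through $W_{j+1}$, and these children agree on all actions outside $U_{k-1,m}$. So the runs coincide until one such child plays in $U_{k-1,m}$. For this to happen by round $\tau$, one of the following must occur in the run on $M_k(g_j)$.
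\begin{itemize}
\item $T(W_{j+1})\ge N_{k-1}+1$. By Markov's inequality, this has probability at most $\delta^{\sigma_{k-1}}\EE_j[T(W_{j+1})]$.
\item A child created through $W_{j+1}$ by round $\tau$ plays in $U_{k-1,m}$ within its own first $N_{k-1}$ visits. Indexed by its own visits, a child's run depends only on the randomness in its subtree, which is independent of everything before its creation. By $(\mathrm H_{k-1})$ and a union bound over the rounds of creation, this has probability at most $3\delta^{\sigma_{k-1}}\EE_j[T(W_{j+1})]$.
\end{itemize}
If neither occurs, $T(U_{j+1})$ is the same in both runs. This proves \eqref{eq:stage}.

\paragraph{Third step.}
Suppose that $z_1,\dots,z_j$ are chosen, and draw $z_{j+1}$ uniformly from $\B(z_j,w_j/2)$. Neither $\PP_j$ nor $\tau$ depends on $z_{j+1}$. Both $W_{j+1}$ and $U_{j+1}$ lie in $U_j$, and $\EE_j[T(U_j)]\le L\theta_j$ because $T(U_j)\le L$.

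By \eqref{eq:volume}, a fixed action lies in $W_{j+1}$ with probability $O(\delta^d)$. By \eqref{eq:volume} and \eqref{eq:tiny}, it lies in $U_{j+1}$ with probability at most $(2w_{j+1}/w_j)^P=O(\delta^{d+p_D})$. The average of the right side of \eqref{eq:stage} is therefore at most
\[
O(\delta^{d+\sigma_{k-1}})\,L\theta_j=O(\delta^{2\eta})\,\theta_j.
\]
For large $n$, we can thus fix $z_{j+1}$ so that $\theta_{j+1}\le\delta^\eta\theta_j$. After $m$ such choices,
\[
\theta_m\le\delta^{m\eta}\le\delta^{p_D}\le\delta^{\sigma_k}.
\]
We take $z_{m+1}=z_m$.

\paragraph{Fourth step.}
If the root of $M_k(g^0)=M_k(g_m)$ plays in $U_m$ within $N_k$ rounds, then either $T(U_m)\ge1$, or it plays at least $L$ times in $U_0$ during these rounds. We bound the second event according to the term that attains the maximum in $\psi$.

If $\sigma_k=\sigma_{k-1}+d-4\eta$, then $N_k<L$ and the event is impossible. Otherwise $\alpha\sigma_k=\sigma_{k-1}+d-4\eta-1$ and, as $A=n^{o(1)}$,
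\[
Lr_{k,m}\ge\delta^{-\eta}\delta^{-\alpha\sigma_k}>AN_k^\alpha.
\]
By Lemma~\ref{lem:family}(iii), the event then has probability at most $1/N_k\le2\delta^{\sigma_k}$. Together with the third step, this proves $(\mathrm H_k)$.

Finally, $N_D=n$. By $(\mathrm H_D)$, the runs on $M_D(g^0)$ and $M_D(g^r)$, with $r=r_{D,m}$, coincide with probability at least $1-3/n$. Lemma~\ref{lem:family}(iv) gives an error of at least $\frac14n^{-(1+\eta)/\sigma_D}$. Hence $p^*\ge\sigma_D/(1+\eta)$, which exceeds $p_D-\zeta$ for small $\eta$.\qed
\end{proof}

\subsection{Analysis for arbitrary action dimension}

The case $m=0$ gives two bounds that hold for all $P$. The first adapts the single-bandit argument of \cite{locatelli,hadiji}.

\begin{theorem}\label{thm:anyP}
For all $0<d\le P$, $D\ge1$ and $\alpha\in[\alpha_d,1]$,
\[
\text{(a)}\quad p^*\ge\psi(Dd+2),\qquad\qquad\text{(b)}\quad p^*_{\det}\ge\bar p_D.
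\]
\end{theorem}

\begin{proof}
Let $p>0$ be smaller than the claimed bound. Take $\delta=n^{-1/p}$, $m=0$, $r_{k,0}=2^{1-k}\delta$ and $r=r_{D,0}$. By induction on $k$, the problem $M_k(g^0)$ does not depend on the points $z_{i,1}$, and $M_k(g^a)$ differs from it only on the action sequences in
\[
S_k=W_{k,1}\times\dots\times W_{1,1},
\]
where the means differ by at most $2\delta$. It suffices to verify the hypothesis of Lemma~\ref{lem:family}(iv) for large $n$.

(a) In $M_D(g^0)$, the expected number of root actions in $U_0$ is at most $\min\{n,An^\alpha/r+1\}$. Draw the points $z_{k,1}$ independently and uniformly. By \eqref{eq:volume}, each of these episodes lies in $S_D$ with probability $O(\delta^{Dd})$, and no other episode does. For some choice of the points, the divergence between the two records is therefore
\[
O\big(\min\{n\delta^{Dd+2},\ An^\alpha\delta^{Dd+1}\}\big).
\]
This tends to $0$ since $p<\psi(Dd+2)$, and Pinsker's inequality applies.

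(b) Replace the rewards by their means, so that every run is deterministic. The bound in Lemma~\ref{lem:family}(iii) then holds surely. Let $N_0=0$ and
\[
L_k=\frac{N_{k-1}+1}{2\cdot32^P\delta^{d}},\qquad
N_k=\min\Big\{n,\ \big\lfloor\max\{L_k,(L_kr_{k,0}/A)^{1/\alpha}\}\big\rfloor\Big\}.
\]
We choose the points inductively so that the first $N_k$ episodes in $M_k(g^0)$ avoid $S_k$. At most $L_k$ of these episodes start in $U_0$. By \eqref{eq:volume}, for some $z_{k,1}$ at most $(N_{k-1}+1)/2$ of them, hence at most $N_{k-1}$, start in $W_{k,1}$. For $k=1$ this is the claim. For $k\ge2$, each child reached through $W_{k,1}$ is a copy of $M_{k-1}(g^0)$ visited at most $N_{k-1}$ times, so it avoids $S_{k-1}$.

By induction, either $N_k=n$ or $N_k+1\ge\delta^{-\bar p_k+o(1)}$. As $p<\bar p_D$, we get $N_D=n$ for large $n$, and the two records are identical.\qed
\end{proof}

\section{Monte Carlo Tree Search using Regret Budgets}

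We now construct two planners. The first matches Theorem~\ref{thm:main}. The second uses random restarts to pay the cost $\psi$ only once, and matches Theorem~\ref{thm:anyP}(a) when $P=d$.

\begin{theorem}\label{thm:upper}
Let $0<d\le P$, $D\ge1$ and $\alpha\in[\alpha_d,1]$. Under Assumption~\ref{ass:Q}, there are planners whose policies have regret exponent $\alpha$ and whose error is
\begin{enumerate}
\item[(a)] $\tO(n^{-1/p_D})$, with deterministic policies;
\item[(b)] $\tO(n^{-1/\psi(q)})$ for $q=(D-1)P+d+2$, with randomized policies.
\end{enumerate}
\end{theorem}

\subsection{Two auxiliary policies}

We say that a sequence of at most $n$ rewards \emph{attains $v$ with exponent $p$} if, for every $T$, its first $T$ terms sum to at least $Tv-\tO(T^{1-1/p})$.

The policy $Z(p,\Lambda)$, for $p\ge2$ and $1\le\Lambda=\tO(1)$, is stochastic optimistic optimization \cite{munos} with a wider confidence bound. It maintains a partition of $\X$ into dyadic cubes, initially $\{\X\}$. Every dyadic cube contains a fixed representative, and all representatives are distinct. A cube of side $r$ whose representative has $T$ plays and total reward $S$ has index
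\[
S/T+\Lambda T^{-1/p}+r,
\]
or $+\infty$ if $T=0$. The policy plays the representative of a cube of largest index. When $T$ reaches $\lceil(\Lambda/r)^p\rceil+1$, the cube is replaced by its $2^P$ subcubes.

\begin{lemma}\label{lem:zoom}
Let $f\in\F$ have maximizer $x^*$. Suppose that, for each representative $x$ and each $T$ up to its number of plays, the sum $S_x(T)$ of its first $T$ rewards satisfies
\begin{equation}\label{eq:conf}
T(f^*-\|x-x^*\|)-\Lambda T^{1-1/p}\le S_x(T)\le Tf(x)+\Lambda T^{1-1/p}.
\end{equation}
Then the rewards of $Z(p,\Lambda)$ attain $f^*$ with exponent $p+d$.
\end{lemma}

The \emph{budget rule} with parameter $\beta\in[1/2,1)$ combines policies $i=1,2,\dots$, which we call \emph{arms}. An arm advances only when it is selected. In round $t$, the rule selects among the arms $i\le2t^\beta$ one of largest index
\[
\frac{S_i+t^\beta/i}{T_i},
\]
where $T_i$ and $S_i$ are the arm's number of plays and total reward. The index is $+\infty$ if $T_i=0$. It has the form of the index used in \cite{silver}. Its purpose, to keep slow learners from being starved, comes from work on combining bandit algorithms \cite{corral,balancing}.

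\begin{lemma}\label{lem:budget}
Let $v\le1$ and $p,q\ge2$.
\begin{enumerate}
\item[(i)] If the rewards of arm $i$ attain $v$ with exponent $q$, then the selected index in round $t$ is at least $v-\tO\big((i/t^\beta)^{1/(q-1)}\big)$.
\item[(ii)] If $\beta\le1-1/p$ and the selected index in every round $t$ is at least $v-\tO(t^{-1/p})$, then the rewards of the budget rule attain $v$ with exponent $p$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of the planners}

\begin{proof}[of Theorem~\ref{thm:upper}]
Here ``with high probability'' means with probability at least $1-n^{-c}$, where $c$ can be made as large as needed by increasing the logarithmic factors. Since $D$ is fixed, all union bounds are over polynomially many events.

Both planners recommend one of the $n$ root actions, chosen uniformly. The conditional mean of a return never exceeds the action value. So, if the root's returns attain $V(s_0)$ with exponent $p$ with high probability, the error is $\tO(n^{-1/p})$.

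For $q\ge d+2$, let $\beta(q)=\min\{\alpha,1-1/q\}$. Then
\begin{equation}\label{eq:beta}
\alpha_d\le\beta(q)\le\alpha,\qquad
\frac{\beta(q)}{q-1}=\frac1{\psi(q)},\qquad
\beta(q)\le1-\frac1{\psi(q)}.
\end{equation}

\paragraph{First step: regret.}
Let $Z_0=Z(2,\Lambda)$, with $\Lambda$ a large multiple of $\sqrt{\log n}$. In an environment that drifts below $f$, the Azuma--Hoeffding inequality gives \eqref{eq:conf} with high probability. Then $Z_0$ attains $f^*$ with exponent $d+2$.

Consider a budget rule with $\beta\in[\alpha_d,\alpha]$, $\beta<1$, whose first arm is $Z_0$. By Lemma~\ref{lem:budget}(i), its selected index is at least $f^*-\tO(t^{-\beta/(d+1)})$. As $\beta/(d+1)\ge1-\beta$, Lemma~\ref{lem:budget}(ii) applies with $p=1/(1-\beta)$, and the first $t$ rewards sum to at least $tf^*-\tO(t^\beta)$. With high probability they also sum to at most $\sum_{u\le t}f(X_u)+\tO(\sqrt t)$. Hence $Z_0$, and every such budget rule, has regret exponent $\alpha$.

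\paragraph{Second step: planner (a).}
Let $\pi_k$ be the budget rule with parameter $\beta(p_{k-1}+d)$ and two arms, $Z_0$ and $Z(p_{k-1},\Lambda_k)$. Ties are broken in a fixed order. The arms use disjoint sets of representatives, so they share no children.

We show by induction that, with high probability, the returns of a node at a state $s$ with $k$ steps to go attain $V(s)$ with exponent $p_k$. Let $x$ be an action of the second arm. By Hoeffding's inequality for the immediate rewards, and the induction hypothesis for the child if there is one, the returns of $x$ attain $Q(s,x)$ with exponent $p_{k-1}$. As $f=Q(s,\cdot)$ is $1$-Lipschitz, this gives the lower bound in \eqref{eq:conf} for a suitable $\Lambda_k=\tO(1)$. The upper bound follows from the Azuma--Hoeffding inequality.

By Lemma~\ref{lem:zoom}, the second arm attains $V(s)$ with exponent $p_{k-1}+d$. By Lemma~\ref{lem:budget} and \eqref{eq:beta}, the node attains it with exponent $\psi(p_{k-1}+d)=p_k$.

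\paragraph{Third step: planner (b).}
Let $\pi_1=Z_0$, which settles $D=1$ since $\psi(d+2)=d+2$. For $k\ge2$, let $\pi_k$ be a budget rule whose first arm is $Z_0$. Each arm $i\ge2$ always plays the same action $\xi_i$, drawn independently and uniformly from $\X$, as in infinitely many-armed bandits \cite{wang}. Almost surely, no two arms share a child. We use $\beta=\beta(q)$ at the root and $\beta=\alpha_d$ below it.

For a root arm $i\ge2$, follow $\xi_i$ and then, at each later node with at least two steps to go, that node's action $\xi_2$. This path has at most $D-1$ actions. Let $\Delta_i$ be the sum of their gaps $V(s)-Q(s,x)$. The $\Delta_i$ are independent. By the Lipschitz property, for $0<\eps\le1$,
\begin{equation}\label{eq:lucky}
\PP[\Delta_i\le D\eps]\ge\eps^{(D-1)P}.
\end{equation}
With high probability, the returns of arm $i$ attain $V(s_0)-\Delta_i$ with exponent $d+2$. To see this, go backward along the path. Either the path ends the episode, or it reaches a node running $Z_0$, which attains its value with exponent $d+2$. Adding an immediate reward preserves this exponent, by Hoeffding's inequality. At a non-root node, if arm $2$ attains a value with exponent $d+2$, then so does the node, by Lemma~\ref{lem:budget} with $\beta=\alpha_d$.

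Now fix a round $t$ and let $\eps=t^{-1/\psi(q)}$, so that $t^\beta=\eps^{-(q-1)}$ at the root. By \eqref{eq:lucky}, with high probability some $i=\tO(\eps^{-(D-1)P})$ has $\Delta_i\le D\eps$. For this arm, $i/t^\beta=\tO(\eps^{d+1})$. By Lemma~\ref{lem:budget}(i), the selected index is at least $V(s_0)-\tO(\eps)$. A union bound over $t$ and Lemma~\ref{lem:budget}(ii) complete the proof.\qed
\end{proof}

\subsection{Comparison of the planning exponents}

Together, the three theorems give the following.

\begin{corollary}\label{cor:all}
Let $0<d\le P$, $D\ge1$ and $\alpha\in[\alpha_d,1]$.
\begin{enumerate}
\item[(i)] $p^*=Dd+2$ if and only if $\alpha\ge(Dd+1)/(Dd+2)$.
\item[(ii)] If $P=d$, then $p^*=\max\{Dd+2,(Dd+1)/\alpha\}$.
\item[(iii)] $\lim_{P\to\infty}p^*=p_D$.
\item[(iv)] If $D\ge\lceil2/d\rceil$, then $p_{D-\lceil2/d\rceil}\le p^*_{\det}\le p_D$.
\end{enumerate}
For LD-HOO's exponent $\alpha=\alpha_d$,
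\[
p_D=d(d+1)\Big(\frac{d+2}{d+1}\Big)^{D}-(d-1)(d+2).
\]
\end{corollary}

\begin{proof}
If $\alpha\ge(Dd+1)/(Dd+2)$, then $p_k=kd+2$ for all $k\le D$. Otherwise $\psi(Dd+2)>Dd+2$. With Theorems~\ref{thm:anyP}(a) and~\ref{thm:upper}(a), this gives (i). Parts (ii) and (iii) are immediate. For (iv), note that $\bar p_k\ge kd$ and that $\psi$ is increasing. Finally, if $\alpha=\alpha_d$, then $\psi(q)=(q-1)/\alpha_d$ for $q\ge d+2$. So $p_k+(d-1)(d+2)$ is divided by $\alpha_d$ at each step.\qed
\end{proof}

\begin{table}[!tb]
\centering
\caption{Planning exponents for $d=1$. The last three rows impose LD-HOO's regret exponent, $\alpha=2/3$. Large values are rounded.}
\label{tab:exp}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccc}
\toprule
Policies & $D=2$ & $D=10$ & $D=20$\\
\midrule
Unconstrained, any $P$ & $4$ & $12$ & $22$\\
Randomized, $P=1$ & $4.5$ & $16.5$ & $31.5$\\
Deterministic, any $P$ & $4.5$ & $51$ to $116$ & $2955$ to $6651$\\
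Randomized, $P\to\infty$ & $4.5$ & $115.3$ & $6650.5$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:exp} illustrates the corollary. Part (i) says that, to plan at the unconstrained rate, a planner must be allowed the regret of a bandit problem of dimension $Dd$. Theorem~\ref{thm:upper}(b) shows that a large action dimension is necessary in Theorem~\ref{thm:main}: for fixed $P$, the randomized exponent grows only linearly with $D$.

\section{Conclusion}

We quantified the cost of requiring every node of a search tree to keep the regret guarantee of LD-HOO. For $P=d$, randomized policies lose less than a factor $1/\alpha_d$ in the planning exponent. For deterministic policies, and for arbitrary policies in sufficiently large action dimension, the loss compounds with the depth.

Our lower bounds use the drift-tolerant, high-probability guarantee of Definition~\ref{def:regret}. They do not cover policies known only to have small expected regret for stationary rewards, or planners whose nodes share information beyond returns. The exact value of $p^*$ for general finite $P>d$ remains open, as does the gap in Corollary~\ref{cor:all}(iv).

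\appendix

\section{Proofs of the Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:ldhoo}}

We follow the analysis of \cite{hoo,ldhoo}. In round $u$, LD-HOO gives a cell of depth $h$, with $T$ plays and empirical mean $\hat\mu$, the upper bound
\[
\hat\mu+\sqrt{2\log u/T}+2\rho^h.
\]
The cell's $b$-value is the minimum of this bound and the largest $b$-value of its children. Unvisited cells have value $+\infty$. The algorithm descends along largest $b$-values to a leaf, plays an action in it, and expands it if its depth is below $\hat H$. Cells of depth $h$ have diameter at most $2\rho^h$.

Fix $t\le n$. Call a round \emph{good} if every cell on the path to $x^*$ has upper bound at least $f^*$. By \eqref{eq:drift}, rewards in the depth-$h$ cell of this path have conditional mean at least $f^*-2\rho^h$. By the Azuma--Hoeffding inequality and a union bound over $h$ and $T$, round $u$ fails to be good with probability at most $(\hat H+1)u^{-3}$. So, with probability at least $1-1/(2t)$, all rounds after
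\[
u_0=\Big\lceil\sqrt{(\hat H+1)t}\,\Big\rceil
\]
are good. In a good round the root has $b$-value at least $f^*$, and $b$-values do not decrease along the descent. Every traversed cell then has upper bound at least $f^*$.

There are polynomially many cells. Hence, with probability at least $1-1/(2n)$, every empirical mean exceeds the supremum of $f$ on its cell by at most $O(\sqrt{\log n/T})$, at all times. Assume both events.

Call a cell of depth $h$ \emph{promising} if the supremum of $f$ on it is at least $f^*-4\rho^h$. There are $O(\rho^{-hd})$ such cells, and their actions have gap $O(\rho^h)$. Any other cell of depth $h$ is traversed in only $O(\rho^{-2h}\log n)$ good rounds. For any $H\le\hat H$, each good round does one of three things.
\begin{itemize}
\item It reaches a promising cell of depth $H$, at cost $O(\rho^H)$.
\item It meets a first non-promising cell at a depth $h\le H$, at cost $O(\rho^h)$. This cell is one of the $O(\rho^{-hd})$ children of promising cells.
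\item It stops at a promising cell of depth $h<H$, which happens once per cell.
\end{itemize}
Therefore
\[
R_t\le u_0+O\big(t\rho^H+\rho^{-H(d+1)}\log n\big).
\]
Take the least $H$ with $\rho^H\le t^{-1/(d+2)}$, or $\hat H$ if this is smaller. Since $t\le n$, we get $R_t=O(t^{\alpha_d}\log n)$.\qed

\subsection{Proof of Lemma~\ref{lem:family}}

(i) If $x\notin W_{j+1}$, then
\[
\|x-z_{j+1}\|=2r_j+\dist(x,W_{j+1})\ge2r_j+\dist(x,U_j).
\]
For $j<m$, since $w_{j+1}\le r_j$, this gives $\dist(x,U_{j+1})\ge r_j+\dist(x,U_j)$. For $j=m$, it gives $a-\|x-z_{m+1}\|\le-r_m-\dist(x,U_m)$. In both cases the new term in the maximum is dominated by an old one.

(ii) We have $\max g^a=a$ for $a\in[0,r_m]$. On $U_0$, every profile lies in $[-r_0,r_0]$. So $a=g(x)+r_{k,0}$ lies in $[0,r_{k-1,m}]$, and the child is well defined. By induction, its value is $v_{k-1}+a=v_k+g(x)$. All Bernoulli means lie in $[\frac14-D\delta,\frac12+\delta]$.

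It remains to check that $v_k+g\in\F$. Each profile is a maximum of $1$-Lipschitz functions. For $r\ge1/4$, all of $\X$ is covered by $4^P$ cubes of side $r$. For $r<1/4$, the set $\{g\ge\max g-r\}$ is contained in
\[
[0,r]^P\ \cup\ \B(z_{m+1},r)\ \cup\ \B(z_i,w_i+r),
\]
where $i$ is the least index with $r_i\le r$. The last set is omitted if there is no such index. It has side at most $3r^{1-d/P}$, so it is covered by at most $4^Pr^{-d}$ cubes of side $r$. The total is at most $(1+2^P+4^P)r^{-d}\le Cr^{-d}$.

(iii) The root's returns drift below $f=v_k+g^0$, with $x^*=0$. Outside $U_0$, they are stationary with mean $f$. For $x\in U_0$, their conditional mean is at most the action value $f(x)$. It is also at least $1/5$, while $f^*-\|x\|\le\frac12-\frac38$. Since $g^0\le-r_m$ on $U_0$, the claim follows from Definition~\ref{def:regret}.

(iv) Actions in $U_m$ have gap at least $r$ in $M_D(g^0)$. Actions outside $U_m$ have gap at least $r$ in $M_D(g^r)$. So the two errors sum to at least $r/2$.\qed

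\subsection{Proof of Lemma~\ref{lem:zoom}}

By \eqref{eq:conf}, the cube containing $x^*$ always has index at least $f^*$, and hence so does the selected cube. Suppose that a cube of side $r$ is selected after $T\ge1$ plays with total reward $S$. Then $T\le2(\Lambda/r)^p$, so $r\le2\Lambda T^{-1/p}$, and $Tf^*-S\le3\Lambda T^{1-1/p}$. Applying this at its last selection, a cube with $T$ plays in total falls short of $Tf^*$ by at most $4\Lambda T^{1-1/p}$. If $K$ cubes are played in the first $t$ rounds, the total shortfall is, by concavity, at most
\[
4\Lambda K^{1/p}t^{1-1/p}.
\]

At the last selection before a cube is split, $\Lambda T^{-1/p}\le r$. By the upper bound in \eqref{eq:conf}, its representative then satisfies $f(x)\ge f^*-3r$. So only $O(r^{-d})$ cubes of side $r$ are split. Let $\eps=t^{-1/(p+d)}$. Since $d>0$, the split cubes of side at least $\eps$ number $O(\eps^{-d})$. Each smaller split cube uses at least $\eps^{-p}$ rounds, so there are at most $t\eps^p=\eps^{-d}$ of them. Thus $K=O(t^{d/(p+d)})$, and the shortfall is $O(\Lambda t^{1-1/(p+d)})$.\qed

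\subsection{Proof of Lemma~\ref{lem:budget}}

(i) Indices are nonnegative, so the claim is trivial if $i>2t^\beta$. Otherwise arm $i$ is available, and we may assume that it has $T\ge1$ plays. Let $b=t^\beta/i$. The arm's index is at least $v-\Lambda T^{-1/q}+b/T$ for some $1\le\Lambda=\tO(1)$. If $\Lambda T^{-1/q}>b/T$, then $T^{-1/q}<(\Lambda/b)^{1/(q-1)}$. In all cases, the index is at least $v-\Lambda^2b^{-1/(q-1)}$.

(ii) Let the selected index in round $u$ be at least $v-e(u)$, where $e(u)=\Lambda u^{-1/p}$ and $\Lambda=\tO(1)$. Fix $t$. Consider an arm $i$ with $T_i\ge1$ plays by round $t$, the last of them in round $u$. Its index in that round gives
\[
T_iv-S_i\le1+t^\beta/i+(T_i-1)e(u),
\]
and this also holds when $T_i=1$. As $e$ is decreasing, the last term is at most the sum of $e$ over the rounds in which arm $i$ was played. Summing over $i\le2t^\beta$, the total shortfall is at most
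\[
\tO(t^\beta)+\sum_{u\le t}e(u)=\tO(t^{1-1/p}),
\]
as claimed.\qed

\end{document}
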